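# A Telescoping Proof of Convergence for Bilinear Branch and Bound with One-Sided Branching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Chandraker and Kriegman that best-first branch and bound for a bilinear program converges when only one of the two sets of variables is bisected. The setting is a bounded rectangle, McCormick relaxations, and side constraints that the relaxation keeps exactly. Bilinear objectives and the $L_1$ and $L_2$ fitting problems are treated together.

The proof follows one quantity. With $n$ branching variables, add up the $n$ branching edges of each rectangle, raise the result to the power $2n$, and sum over the partition. Every iteration lowers this total by at least a fixed multiple of the $2n$-th power of the optimality gap. These powers are therefore summable, and the gap tends to zero.

## 1. Introduction

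Many fitting problems in computer vision have two groups of unknowns and become linear when either group is fixed. In reconstruction from a shape basis, for example, a few camera parameters multiply a long list of shape coefficients. Branch and bound solves such problems globally, but its cost can grow exponentially with the number of variables that are subdivided.

Chandraker and Kriegman [3, Proposition 1] proved that it is enough to subdivide one group. Their argument first bounds the relaxation error of a single product by a four-case analysis, and extends the bound to sums through a theorem on envelopes. It then controls the aspect ratios of the rectangles, finds a small rectangle by comparing volumes, and returns to the iteration that split its parent. The proof is written for $\sum_i x_iy_i$, and the extension to the fitting problems is indicated briefly.

This paper replaces that argument with two elementary estimates. Let $s(Q)$ be the sum of the edge lengths of a rectangle $Q$ in the $n$ branching directions.

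- Subtracting one McCormick inequality from another bounds the gap on $Q$ by a constant times $s(Q)$.
- The two halves of $Q$ together carry less than three quarters of $s(Q)^{2n}$.

A telescoping sum finishes the proof. It examines a single iteration and has no case distinctions. It needs no information about the shape, volume, depth or ancestors of a rectangle, and it invokes no general convergence theorem.

Section 2 discusses earlier proofs, Section 3 fixes the branch and bound notation, and Section 4 states the assumptions. Section 5 contains the whole proof, and Section 6 comments on it. The appendix gives two complements that the proof does not use.

## 2. Related Work

The linear relaxation of a product is due to McCormick [12], and Al-Khayyal and Falk [1] built a branch and bound method on it. Its error is well known to vanish when the range of either factor shrinks. Our Lemma 1 is a form of this fact and corresponds to [3, Lemma 1]; we claim no novelty for the estimate. Branching on a subset of the variables predates [3], as in the work of Epperly and Pistikopoulos [6]. See [9] for convergence orders, and [4, 11] for later bilinear algorithms that branch on one set of variables.

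We know three ways of passing from such an error estimate to convergence. The first, followed in [3], is the aspect ratio and volume argument of Balakrishnan, Boyd and Balemi [2]. The second, developed by Horst and Tuy [8], extracts an infinite nested sequence of rectangles from an infinite run. It shows that bisection shrinks this sequence and passes to the limit along it. The third fixes a size threshold and counts the cells that can be generated before the threshold is reached, by generation or by volume (see, for example, [5, 14]).

Counting is the shortest of these, and the appendix includes a version of it. It shows that the gap drops below each tolerance at some iteration. To conclude that the gap tends to zero, one also needs monotonicity of the gap or an argument about ancestors. The telescoping sum gives termination and the limit in one step, without a threshold.

The idea of weighting the leaves of a tree so that branching cannot increase the total is borrowed. It underlies Kraft's inequality and the analysis of backtracking algorithms by branching numbers [7, 10]. Adaptive finite element analysis uses a similar decrease of a sum of powers of cell sizes [13]. Our contribution is the choice of the weight $s(Q)^{2n}$ and the resulting proof, which we have not seen elsewhere.

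## 3. Branch and Bound

We minimize a continuous function $f$ over $Q_0\cap S$, where $Q_0$ is a compact rectangle, $S$ is closed, and $Q_0\cap S\neq\emptyset$. Write $f^*$ for the minimum. Each subrectangle $Q$ receives bounds

$$\Phi_{\rm lb}(Q)\le \min_{Q\cap S}f\le\Phi_{\rm ub}(Q),$$

both equal to $+\infty$ if $Q$ misses $S$. After $k$ iterations the algorithm holds a partition $\mathcal P_k$ of $Q_0$ into rectangles, and we set

$$\psi_k^l=\min_{Q\in\mathcal P_k}\Phi_{\rm lb}(Q),\qquad \psi_k^u=\min_{Q\in\mathcal P_k}\Phi_{\rm ub}(Q),\qquad g_k=\psi_k^u-\psi_k^l. \tag{1}$$

Since $\mathcal P_k$ covers $Q_0$, we have $\psi_k^l\le f^*\le\psi_k^u$. As in [3], convergence means that $g_k\to0$.

## 4. Formulation

### 4.1. The programs

The variables are $\mathbf x\in\mathbb R^n$ and $\mathbf y\in\mathbb R^m$. Only $\mathbf x$ is subdivided, so every rectangle has the form

$$Q=\prod_{i=1}^n[l_i,u_i]\times\prod_{j=1}^m[L_j,U_j],$$

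with the same $L_j$ and $U_j$ throughout. The objective is $f(\mathbf x,\mathbf y)=F(\mathbf x,\mathbf y,\mathbf x\mathbf y^\top)$. Here $F$ is continuous on $Q_0\times\mathbb R^{n\times m}$, and for some constants $c_{ij}\geq 0$,

$$|F(\mathbf x,\mathbf y,Z)-F(\mathbf x,\mathbf y,Z')|\le\sum_{i,j}c_{ij}\,|Z_{ij}-Z'_{ij}|. \tag{2}$$

This includes both kinds of objective in [3], with $S$ the set cut out by the linear side constraints.

- **Bilinear functions.** Take $F=\sum_{i,j}A_{ij}Z_{ij}+\mathbf p^\top\mathbf x+\mathbf q^\top\mathbf y$ and $c_{ij}=|A_{ij}|$. To relax a term $x_i\,\ell(\mathbf y)$ with $\ell$ linear as a single product, make $\ell(\mathbf y)$ an extra $y$-variable and put its defining equation in $S$.
- **Fitting in the $L_1$ or $L_2$ norm.** Take $F=\|\mathbf b-\sum_{i,j}Z_{ij}\mathbf v_{ij}\|$. Here $\mathbf x$ is the camera, $\mathbf y$ holds the shape coefficients, $\mathbf b$ is the image, and $\mathbf v_{ij}$ lists the $i$-th coordinates of the points of the $j$-th basis shape. The triangle inequality gives (2) with $c_{ij}=\|\mathbf v_{ij}\|$.

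### 4.2. Lower and upper bounds

Let $R(Q)$ be the set of triples $(\mathbf x,\mathbf y,Z)$ with $(\mathbf x,\mathbf y)\in Q\cap S$ that satisfy, for all $i$ and $j$, the McCormick inequalities

$$l_iy_j+L_j(x_i-l_i)\ \le\ Z_{ij}\ \le\ l_iy_j+U_j(x_i-l_i), \tag{3}$$

$$u_iy_j-U_j(u_i-x_i)\ \le\ Z_{ij}\ \le\ u_iy_j-L_j(u_i-x_i). \tag{4}$$

This set is compact. It contains $(\mathbf x,\mathbf y,\mathbf x\mathbf y^\top)$ for every $(\mathbf x,\mathbf y)\in Q\cap S$, because

$$x_iy_j=l_iy_j+y_j(x_i-l_i)=u_iy_j-y_j(u_i-x_i).$$

Hence $\Phi_{\rm lb}(Q)=\min_{R(Q)}F$ is a valid lower bound. For the fitting problems it is the value of the linear or second order cone program in [3, Section 4].

If $Q$ meets $S$, let $(\hat{\mathbf x},\hat{\mathbf y},\hat Z)$ be a minimizer of $F$ on $R(Q)$. We allow any valid upper bound such that

$$\Phi_{\rm ub}(Q)\le F(\hat{\mathbf x},\hat{\mathbf y},Z)\quad\text{for some $Z$ with }(\hat{\mathbf x},\hat{\mathbf y},Z)\in R(Q). \tag{5}$$

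The choice $Z=\hat{\mathbf x}\hat{\mathbf y}^\top$ admits the usual bound $f(\hat{\mathbf x},\hat{\mathbf y})$ and any improvement of it by local descent. For $f=\sum_i x_iy_i$, taking each $Z_{ii}$ as large as possible admits the concave overestimator used in [3, Lemma 1], evaluated at $(\hat{\mathbf x},\hat{\mathbf y})$ or minimized over $Q\cap S$.

## 5. Branching Strategy

The algorithm of [3] takes a tolerance $\epsilon\ge0$, starts from $\mathcal P_0=\{Q_0\}$, and repeats the following while $g_k>\epsilon$. Ties are broken arbitrarily.

- Select $Q_k\in\mathcal P_k$ with $\Phi_{\rm lb}(Q_k)=\psi_k^l$.
- Bisect a longest $x$-edge of $Q_k$.
- Form $\mathcal P_{k+1}$ by replacing $Q_k$ with its two halves.

Define

$$s(Q)=\sum_{i=1}^n(u_i-l_i),\qquad C=\max_i\sum_{j=1}^m c_{ij}(U_j-L_j).$$

**Proposition 1.** *For the programs and bounds of Sections 3 and 4,*

$$\sum_k g_k^{2n}\le4\,\big(C\,s(Q_0)\big)^{2n}, \tag{6}$$

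*where the sum runs over the iterations performed. In particular, the algorithm is convergent. If $\epsilon=0$, it either stops with zero gap or has $g_k\to0$. If $\epsilon>0$, it stops after at most $4\,(C\,s(Q_0)/\epsilon)^{2n}$ iterations.*

We first bound the gap on one rectangle.

**Lemma 1.** *If $(\mathbf x,\mathbf y,Z)$ and $(\mathbf x,\mathbf y,Z')$ both lie in $R(Q)$, then $|F(\mathbf x,\mathbf y,Z)-F(\mathbf x,\mathbf y,Z')|\le C\,s(Q)$.*

*Proof.* By (3), $Z_{ij}$ and $Z'_{ij}$ lie in one interval of length $(U_j-L_j)(x_i-l_i)\le(U_j-L_j)(u_i-l_i)$. Substitute this in (2). ∎

*Proof of Proposition 1.* Since $\Phi_{\rm lb}(Q_k)=\psi_k^l\le f^*$, the rectangle $Q_k$ meets $S$. By (1), (5) and Lemma 1,

$$0\le g_k\le\Phi_{\rm ub}(Q_k)-\Phi_{\rm lb}(Q_k)\le C\,s(Q_k). \tag{7}$$

The bisected edge has length at least $s(Q_k)/n$, so each half $Q'$ of $Q_k$ satisfies

$$s(Q')^{2n}\le\Big(1-\frac1{2n}\Big)^{2n}s(Q_k)^{2n}\le\frac1e\,s(Q_k)^{2n}.$$

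Thus the nonnegative quantity $E_k=\sum_{Q\in\mathcal P_k}s(Q)^{2n}$ obeys

$$E_k-E_{k+1}\ge\Big(1-\frac2e\Big)s(Q_k)^{2n}\ge\frac14\,s(Q_k)^{2n}.$$

Summing over $k$ gives

$$\sum_k s(Q_k)^{2n}\le4E_0=4\,s(Q_0)^{2n}, \tag{8}$$

and (6) follows from (7). The remaining claims hold because the terms of a convergent series tend to zero, and each term of (6) exceeds $\epsilon^{2n}$. ∎

## 6. Discussions

The proof shows why $\mathbf y$ need not be subdivided: it cancels when the two sides of (3) are subtracted. The dimension $m$ and the ranges of $\mathbf y$ enter only through the constant $C$.

Each of the algorithm's two rules is used once. Selecting the lowest bound gives (7), and bisecting a longest edge gives (8). The gaps are not assumed to be monotone. Convexity of $F$ and $S$ is not used either; it serves only to make the relaxations tractable.

Some condition such as (5) is necessary. For $f=xy$ on $[1,2]\times[0,1]$, the valid bound $\Phi_{\rm ub}(Q)=\max_Q f$ leaves a gap of at least $1$ however finely $x$ is divided.

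The short proof has one cost. It bounds the number of iterations by $O(\epsilon^{-2n})$, whereas the volume argument in [3] implicitly gives $O(\epsilon^{-n})$. The convergence theorem asserts no rate, but we recover the better exponent below.

## Appendix

**The exponent $n$.** This is the standard volume count, with short edges padded so that aspect ratios do not enter. Let $\epsilon>0$. We may assume $C>0$, since otherwise (7) shows that no iteration is performed. Put

$$\delta=\frac{\epsilon}{nC},\qquad V(Q)=\prod_{i=1}^n\max\Big\{1,\frac{2(u_i-l_i)}{\delta}\Big\}.$$

By (7), every bisected edge has length at least $s(Q_k)/n>\delta$. Each half of $Q_k$ therefore has value $V(Q_k)/2$, and $\sum_{Q\in\mathcal P_k}V(Q)$ is constant. The sum has $k+1$ terms, each at least $1$. Hence $k+1\le V(Q_0)=O(\epsilon^{-n})$.

**Side constraints that are only relaxed.** The paper [3] also mentions bilinear side constraints, such as orthogonality of camera rows. A relaxed minimizer may violate these, so it need not supply an upper bound, and Proposition 1 does not apply. The same two estimates give the following.

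**Proposition 2.** *Add finitely many constraints $H_r(\mathbf x,\mathbf y,\mathbf x\mathbf y^\top)\le0$, where each $H_r$ is continuous and satisfies (2) with its own constants. Impose $H_r(\mathbf x,\mathbf y,Z)\le0$ in $R(Q)$, with $\Phi_{\rm lb}(Q)=+\infty$ when this set is empty. Suppose that the new program is feasible, with minimum $f^*$, and run the algorithm without its stopping test. Then $\psi_k^l\to f^*$, and every accumulation point of the relaxed minimizers $(\hat{\mathbf x}_k,\hat{\mathbf y}_k)$ on $Q_k$ is a global minimizer.*

*Proof.* We may assume $s(Q_0)>0$, since otherwise the relaxation is exact. Inequality (8) uses only the bisection rule, so $s(Q_k)\to0$. The lower bounds remain valid, so $\psi_k^l\le f^*$.

Both $\hat Z_k$ and $\hat{\mathbf x}_k\hat{\mathbf y}_k^\top$ satisfy (3). The proof of Lemma 1, applied to $F$ and to each $H_r$, therefore gives constants $C_r$ such that

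$$f(\hat{\mathbf x}_k,\hat{\mathbf y}_k)\le\psi_k^l+C\,s(Q_k),\qquad H_r(\hat{\mathbf x}_k,\hat{\mathbf y}_k,\hat{\mathbf x}_k\hat{\mathbf y}_k^\top)\le C_r\,s(Q_k).$$

Along any convergent subsequence of the relaxed minimizers, the limit is feasible by the second inequality. By the first, its value is at most $\liminf\psi_k^l\le f^*$. So the limit is optimal, and $\psi_k^l\to f^*$ along that subsequence. Since $Q_0$ is compact, every subsequence contains a convergent one, and $\psi_k^l\to f^*$. ∎

Products of two $x$-variables are covered by appending a copy of $\mathbf x$ to $\mathbf y$ and equating the two in $S$. Using the copy's current range in place of its initial range only strengthens (3), so the proof is unchanged.
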